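# Nothing Left Over: A Short Uniqueness Proof for the Shah–Zhou Self-correction Mechanism

Claude

*Autonomous unpublished manuscript*

## Abstract

A crowd worker who is shown a reference answer may use it to fix her mistakes, or may simply copy it. Shah and Zhou (2016) modeled this tension for binary questions, non-negative payments and beliefs that are independent across questions. They found the smallest margin at which an incentive-compatible mechanism can obey their no-free-lunch axiom. They also showed that at this margin, for a given maximum payment, exactly one mechanism does so. We give a short, self-contained proof of this result in their model, for any number of questions and any positive number of gold standard questions. The idea is to subtract a multiple of the claimed mechanism from an arbitrary one and show that the remainder vanishes.

## 1. Introduction

Many errors in crowdsourced data are slips that the worker would fix if they were pointed out. A requester can point them out by comparing the worker's answers with a noisy reference and letting her revise those that disagree. The payment must then make both the first answer and the revision worth taking seriously.

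Shah and Zhou (2016) require the first answer to be truthful whenever the worker's confidence exceeds one half by more than some margin. They also forbid paying for work that consists only of wrong or copied answers, unless every answer is correct. Their main result is that, at the smallest feasible margin, these requirements single out one multiplicative mechanism.

The original proof is long. It characterizes all incentive-compatible mechanisms for one question, derives an identity by comparing polynomial coefficients, and finds the zero payments through two inductions. Two more inductions recover the payment from its average over the hidden gold standard. The lower bound on the margin then requires a second pass through the uniqueness argument.

**Summary of contributions.** We prove the same result, Theorems 3–5 of Shah and Zhou (2016), from one elementary lemma. There are three simplifications.

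- We study the *difference* between a mechanism and a multiple of the claimed one. Zero and non-zero payments are then determined together.
- We restrict this difference to the shortest prefix of questions on which it is non-zero. The average over the gold standard becomes a positive constant factor, so it never has to be inverted.
- We deduce the lower bound on the margin from the *statement* of uniqueness. No characterization of one-question mechanisms is needed, there or elsewhere.

**Related literature.** The model, the mechanism and the theorems are due to Shah and Zhou (2016), whose proof is the only earlier one we know. We reuse several of their ideas: testing a mechanism at boundary beliefs, padding a task with surely correct answers, and counting matched answers. Our Step 3 rests on the same squeeze as their inequalities (18)–(20). Our Step 4 is a linear-algebraic counterpart of their Lemmas 2 and 3. The use of the product form to verify incentive compatibility is also theirs. None of their results is assumed.

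No-free-lunch characterizations of multiplicative payments were given earlier for tasks with skipping (Shah and Zhou, 2015) and with approval voting (Shah, Zhou and Peres, 2015).

**Organization.** Section 2 sets up the model, Section 3 states the results, and Section 4 proves them. Section 5 discusses the assumptions.

## 2. Problem formulation

We follow the formalization in the appendix of Shah and Zhou (2016), in particular their equations (4) and (25).

### 2.1. Task and payment

A worker answers $N$ questions, each with options A and B. Her answers are compared with reference answers. On each mismatch she either *retains* her answer or *copies* the reference. Each question thus has an evaluation in
$$E=\{+\mathsf M,-\mathsf M,+\mathsf R,-\mathsf R,+\mathsf C,-\mathsf C\}.$$
The letter stands for matched, retained or copied, and the sign records whether the final answer is correct.

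A uniformly random set of $G$ questions, hidden from the worker, forms the gold standard, where $1\le G\le N$. A *mechanism* is a function $f:E^G\to[0,\mu]$ whose maximum is a given $\mu>0$. It is applied to the gold standard evaluations in the order in which the questions appear. We do not assume that $f$ is symmetric.

For $t\in[0,1]$, let $m_t$ be the law on $E$ with mass $t$ at $+\mathsf M$ and $1-t$ at $-\mathsf M$. Define $r_t$ and $c_t$ likewise for $\mathsf R$ and $\mathsf C$. A function evaluated at laws means its expectation under independent draws from them, and so is linear in each law. If the $N$ evaluations have laws $\nu_1,\dots,\nu_N$, the expected payment is
$$\bar f(\nu_1,\dots,\nu_N)=\binom NG^{-1}\sum_{i_1<\dots<i_G}f(\nu_{i_1},\dots,\nu_{i_G}).\tag{1}$$
We use the bar in this way for any function on $E^G$.

### 2.2. Beliefs

For each question, the worker believes that the correct option is A or B with probabilities $p_A$ and $p_B=1-p_A$. She believes that the reference is A or B with probabilities $q_A$ and $q_B=1-q_A$. If she answers A and sees the reference B, her confidence in A becomes $p'_{A|B}\in[0,p_A]$. The number $p'_{B|A}\in[0,p_B]$ is defined symmetrically. All beliefs in these ranges are admissible.

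Suppose she answers A, and put $s=p'_{A|B}$. With probability $q_A$ there is a match, and the evaluation has law $m_{p_A}$. Otherwise it has law $r_s$ if she retains and $c_{1-s}$ if she copies. The answer B is treated symmetrically. Beliefs are independent across questions.

### 2.3. Requirements

A strategy consists of first-stage answers and, for each possible set of mismatches, the second-stage decisions. It is *optimal* if it maximizes the expected payment at both stages. Optimal strategies exist by backward induction.

Fix a threshold $T\in[\frac12,1)$ and write $S=1-T$.

**Definition 1 (Incentive compatibility).** A mechanism is *incentive compatible with margin* $\xi\in[0,\frac12)$ if, for all admissible beliefs, every optimal strategy obeys the following rules on every question.

- In the first stage, it selects an option whenever that option's probability of being correct exceeds $\frac12+\xi$.
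- After a mismatch that leaves confidence $s$ in the first answer, it retains if $s>S$ and copies if $s<S$.

Incentive compatibility with one margin implies it with every larger margin.

**Definition 2 (No-free-lunch).** A mechanism satisfies *no-free-lunch* if it vanishes on $\{-\mathsf M,-\mathsf R,+\mathsf C,-\mathsf C\}^G\setminus\{+\mathsf C\}^G$.

## 3. The smallest margin and its mechanism

Define $a\in(0,\frac12)$, $b$ and $\xi_{\min}$ by
$$a\max\Big\{\frac1T,\frac aS\Big\}=1-a=b,\qquad \xi_{\min}=\frac12-a.\tag{2}$$
There is exactly one such $a$, because the leftmost expression increases continuously from $0$ and exceeds $\frac12$ at $a=\frac12$. Solving gives
$$\xi_{\min}=\begin{cases}\dfrac{1-T}{2(1+T)}&\text{if }T\le 1/\sqrt2,\\[2ex] \dfrac{2-T-\sqrt{(1-T)(5-T)}}{2}&\text{if }T\ge1/\sqrt2.\end{cases}$$
The proofs use only (2).

> **Algorithm 1 (Shah and Zhou, 2016).** Assign the scores
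> $$\alpha(+\mathsf M)=1,\qquad \alpha(+\mathsf R)=\frac aS,\qquad \alpha(+\mathsf C)=\frac aT,$$
> and $\alpha(-\mathsf M)=\alpha(-\mathsf R)=\alpha(-\mathsf C)=0$. On evaluations $x\in E^G$, pay $\kappa\,\pi(x)$, where
> $$\pi(x)=\prod_{j=1}^G\alpha(x_j),\qquad \kappa=\mu\max\{1,a/S\}^{-G}.$$

The following theorems hold in the model of Section 2 for all $N\ge G\ge1$, $T\in[\frac12,1)$ and $\mu>0$.

**Theorem 1.** *A mechanism that satisfies no-free-lunch and is incentive compatible with margin $\xi$ exists if and only if $\xi\ge\xi_{\min}$.*

**Theorem 2.** *Algorithm 1 satisfies no-free-lunch and is incentive compatible with margin $\xi_{\min}$.*

**Theorem 3.** *Every mechanism that satisfies no-free-lunch and is incentive compatible with margin $\xi_{\min}$ equals Algorithm 1.*

## 4. Proofs

We prove Theorem 1 last, as a consequence of the other two. The proof of uniqueness, in Sections 4.2 and 4.3, can be read without Section 4.1.

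### 4.1. Proof of Theorem 2: The product does the job

No-free-lunch is immediate. The maximum payment is $\mu$ because $a/T\le a/S$.

By (1), the expected payment is $\Phi(\alpha(\nu_1),\dots,\alpha(\nu_N))$, where $\Phi(w)$ is a positive multiple of $\sum_{|I|=G}\prod_{i\in I}w_i$. When the non-negative factors $w_i$ can be chosen separately, maximizing each of them maximizes $\Phi$. If all their maxima are positive, no other choice does.

After a mismatch, retaining gives the factor $as/S$ and copying gives $a(1-s)/T$. The first is strictly larger for $s>S$, and the second for $s<S$. Their maximum $v(s)$ satisfies
$$v(s)\ge a\ \text{ for all } s,\qquad v(s)\le b\ \text{ for } s\le a,\tag{3}$$
where the second bound comes from (2).

Matches are independent. Hence, with optimal second-stage play, the worker's expected payment in the first stage is $\Phi$ evaluated at one factor per question. According to her answer, this factor is
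$$u_A=q_A\,p_A+q_B\,v(p'_{A|B})\qquad\text{or}\qquad u_B=q_A\,v(p'_{B|A})+q_B\,p_B.\tag{4}$$
Since $\max\{u_A,u_B\}>0$, an optimal strategy attains this maximum on every question. If $p_A>b$, then $p'_{B|A}\le p_B<a$. By (3), $p_A>v(p'_{B|A})$ and $v(p'_{A|B})>p_B$, so $u_A>u_B$. The case $p_B>b$ is symmetric. This proves the first-stage rule.

In particular, every selected answer has probability at least $a$. Whatever the mismatches, each matched factor and each $v(s)$ is therefore positive. An optimal strategy must then attain $v(s)$ on every mismatch, which proves the second-stage rule. ∎

### 4.2. Three comparisons

Call the following laws *honest*:
$$m_t\ \ (b\le t\le1),\qquad r_t\ \ (S\le t\le1),\qquad c_t\ \ (T\le t\le 1).$$
Each family contains two distinct laws on its two points, so **the honest laws span $\mathbb R^E$**.

Let $z=c_1$ if $1/T\ge a/S$, and let $z=r_a$ otherwise. In the latter case $a>S$, so $z$ is always honest. By (2),
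$$\alpha(m_a)=\alpha(c_T)=\alpha(r_S)=a,\qquad \alpha(z)=\alpha(m_b)=b.\tag{5}$$

Say that a function of several laws *passes the comparisons* if, whenever all its arguments but one are fixed at honest laws, the resulting function $h$ satisfies
$$h(m_a)\le h(c_T),\qquad h(c_T)=h(r_S),\qquad h(z)\le h(m_b).\tag{6}$$

**Lemma 1.** *If $f$ is incentive compatible with margin $\xi_{\min}$, then $\bar f$ passes the comparisons.*

*Proof.* By continuity, we may assume that each fixed law has its parameter strictly above the lower end of its range. Definition 1 then forces that law on its question under the following beliefs, with unspecified confidences set to zero:

- for $m_t$, take $p_A=t$ and $q_A=1$;
- for $r_t$, take $p_A=1$, $q_A=0$ and $p'_{A|B}=t$;
- for $c_t$, take $p_A=1$, $q_A=0$ and $p'_{A|B}=1-t$.

On the remaining question take $p_A=p>b$ and $q_A\in\{0,1\}$. The worker foresees every reference answer, and cannot gain by departing from Definition 1 on this question alone.

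First let $q_A=0$ and $p'_{A|B}=s\in[0,p]$, and note that $0<S<p$. She can obtain $r_s$ or $c_{1-s}$ by answering A, or $m_{1-p}$ by answering B. The first of these is best when $s>S$, and the second when $s<S$. Letting $s\to S$ from each side and $p\downarrow b$ gives $h(r_S)=h(c_T)\ge h(m_a)$.

Next let $q_A=1$ and $p'_{B|A}=s\in[0,1-p]$. Answering A gives $m_p$. This must be at least as good as the laws $c_{1-s}$ and $r_s$ available by answering B. Taking $s=0$ gives $h(c_1)\le h(m_p)$, and taking $s=1-p$ gives $h(r_{1-p})\le h(m_p)$. Letting $p\downarrow b$ yields $h(z)\le h(m_b)$. ∎

### 4.3. Proof of Theorem 3: Nothing is left over

**Step 1: Subtract the product.** Let $f$ satisfy the hypotheses. Choose $\lambda\ge0$ so that $d=f-\lambda\pi$ vanishes at $(+\mathsf C,\dots,+\mathsf C)$. Since $\pi$ vanishes whenever an answer is wrong, no-free-lunch and $f\ge0$ give:

- (i) $d(x)=0$ if all entries of $x$ lie in $\{+\mathsf C,-\mathsf C,-\mathsf R\}$;
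- (ii) $d(x)\ge0$ if some entry of $x$ is $-\mathsf M$.

The function $\bar\pi$ depends on each law $\nu_i$ only through $\alpha(\nu_i)$, so by (5) it passes all three comparisons with equality. By Lemma 1, $\bar d$ therefore passes them.

It suffices to show that $d=0$, since $\max f=\mu$ then forces $\lambda=\kappa$. Suppose that $d\ne0$.

**Step 2: Remove the average.** Take the smallest $k$ for which
$$g(x_1,\dots,x_k)=d(x_1,\dots,x_k,+\mathsf C,\dots,+\mathsf C)$$
is not identically zero. Then $1\le k\le G$, and $g$ inherits (i) and (ii).

In $\bar d$, put the honest law $c_1$, which is the point mass at $+\mathsf C$, on questions $k+1,\dots,N$. A gold standard containing all of $1,\dots,k$ contributes $g$ to the sum in (1). Any other gold standard has $+\mathsf C$ in its positions $k,\dots,G$, and contributes zero by the minimality of $k$. Thus
$$\bar d(\nu_1,\dots,\nu_k,c_1,\dots,c_1)=\binom{N-k}{G-k}\binom NG^{-1}g(\nu_1,\dots,\nu_k).$$
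The coefficient is positive, so $g$ passes the comparisons.

**Step 3: Remove the matches.** Since honest laws span $\mathbb R^E$, there are honest $\nu_1,\dots,\nu_k$ with $g(\nu_1,\dots,\nu_k)\ne0$. Choose them with as few laws of the form $m_t$ as possible.

Suppose that some $\nu_i$ has this form, and let $h$ be $g$ as a function of its $i$th argument, with the others fixed. By minimality, $h(c_T)=h(z)=0$. Hence (ii) and (6) give
$$h(m_0)\ge0,\qquad h(m_a)\le0,\qquad h(m_b)\ge0.$$
The function $t\mapsto h(m_t)$ is affine and $0<a<b$, so it is identically zero. This contradicts $h(\nu_i)\neq0$.

Every $\nu_i$ is therefore supported on $\{\pm\mathsf R,\pm\mathsf C\}$. It follows that $g(x)\ne0$ for some $x\in\{\pm\mathsf R,\pm\mathsf C\}^k$.

**Step 4: Remove the correct retained answers.** Choose such an $x$ with as few entries $+\mathsf R$ as possible. By (i), some $x_i$ equals $+\mathsf R$. Now let $h$ be $g$ as a function of its $i$th argument, with the others fixed as in $x$.

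The equality in (6) is linear in each fixed law. As honest laws span $\mathbb R^E$, it also holds when the fixed laws are point masses. Therefore
$$S\,h(+\mathsf R)+T\,h(-\mathsf R)=T\,h(+\mathsf C)+S\,h(-\mathsf C).$$
The last three terms vanish by minimality. So $g(x)=h(+\mathsf R)=0$, a contradiction. ∎

### 4.4. Proof of Theorem 1: The margin cannot shrink

For $\xi\ge\xi_{\min}$, Theorem 2 supplies a mechanism.

A mechanism meeting both requirements for some $\xi<\xi_{\min}$ also meets them for $\xi_{\min}$, so it is Algorithm 1 by Theorem 3. On every question, take $p_A\in(\frac12+\xi,b)$, $q_A=0$ and $p'_{A|B}=S$. Then (4) gives $u_A=a<p_B=u_B$. The worker answers B, although Definition 1 requires A. ∎

## 5. Discussion

The proof shows where each assumption enters the uniqueness theorem.

- **No-free-lunch** is used only in (i). Theorem 3 therefore remains true if the axiom is imposed only on evaluations with no matched answer.
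- **Non-negative payments** are needed only in (ii), to make the affine function of Step 3 vanish.
- **Incentive compatibility** is used only in Lemma 1, for workers who are certain of the reference answers and deviate on a single question.

As in the original analysis, admissible beliefs need not obey the law of total probability, and a matched answer is valued at its first-stage confidence. We make no claim about other models of belief.
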